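# Independent payoffs do not make Nash equilibria easy to learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication complexity bounds the time that players who know only their own payoffs need to learn an equilibrium. The known bounds for approximate Nash equilibrium are worst-case, and their hard instances correlate the two players' payoffs. Conitzer and Sandholm, who introduced the method, asked whether learning can be faster on particular distributions of games, and whether a rational learning algorithm can meet the lower bounds.

We study both questions for independent payoffs. We construct a distribution on $n\times n$ games in which all $2n^2$ payoffs are mutually independent, and on which every learning algorithm needs $n^2/\mathrm{polylog}(n)$ rounds to reach an $\epsilon$-Nash equilibrium, for $\epsilon=1/\mathrm{polylog}(n)$. Myopic Bayesian learning meets this bound up to polylogarithmic factors. We also prove a nearly linear bound for a commonly known game perturbed by identically distributed noise, and a stretched exponential bound for many players.

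## 1. Background

When each player knows only her own payoffs, a run of a learning algorithm is also a communication protocol: the messages are the actions played. Conitzer and Sandholm (2004) used this to bound the convergence time of all learning algorithms at once. They showed, for example, that deciding whether an $n\times n$ game has a pure Nash equilibrium takes $\Theta(n^2)$ bits. Hart and Mansour (2010) proved exponential bounds for many players. Approximate mixed equilibria were harder to treat, because they always exist and have short descriptions (Lipton et al., 2003). Babichenko and Rubinstein (2017) obtained a polynomial bound for them, and Göös and Rubinstein (2018) improved it to $n^{2-o(1)}$. Both bounds hold for constant error.

The last two proofs plant a path and give each player a share of its description, so the payoff matrices are correlated. The classical model of Bayesian learning instead draws the players' payoffs independently (Jordan, 1991). There are reasons to expect independence to help. A pure equilibrium is a common element of two best-response sets. With independent payoffs, its existence can therefore be decided with small constant error using $O(n\log n)$ bits (Babai et al., 1986), far below the worst-case bound. Also, games with independent uniform or Gaussian entries typically have equilibria of very small support (Bárány et al., 2007). To our knowledge, no polynomial lower bound was known for approximate equilibria with independent payoffs.

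The closest earlier result is due to Fleming et al. (2026). They proved that PPAD, the complexity class of the Nash equilibrium problem, is hard on average for algorithms that query a random oracle. Thus a hard fixed point problem need not have a planted solution.

## 2. Our approach

We consider the following setting. A game is drawn from a commonly known prior, each player is told her own payoffs, and the game is played repeatedly with observed actions. If the payoffs are independent, how long can it take to reach an approximate equilibrium?

For inverse polylogarithmic error, the answer is $n^2$ rounds, up to polylogarithmic factors. This bears on two questions of Conitzer and Sandholm.

1. *Can learning be faster on particular distributions?* Independence alone gives essentially no speedup, even when it holds entry by entry. The lower bound holds with overwhelming probability, and for players who cooperate fully.

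2. *Can a rational algorithm meet the lower bound?* Players who update by Bayes' rule and best-respond in every round meet it. In the worst case over independent priors, no algorithm beats them by more than a polylogarithmic factor.

The proof starts from an equation whose coefficients are read from random tables. The equation is solvable for *every* choice of the tables, so nothing has to be planted. We show that solving it requires communicating a $1/\mathrm{polylog}(n)$ fraction of the tables. We then turn it into a fixed point problem that reads each table *only once*. This lets each table entry occupy a single payoff, which makes the payoffs independent.

We claim no novelty for hardness relative to a random oracle, which is the theorem of Fleming et al. We give a full construction because we need a nearly tight communication bound together with the read-once property. Several ingredients are borrowed:

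- Hashing the symbols of a list-recoverable code is due to Yamakawa and Zhandry (2024).
- The proof of Lemma 2 follows Göös et al. (2025) and uses the partition of Göös et al. (2017). Building a large random function from small tables is in the spirit of Maurer and Tessaro (2007).
- The vector field adapts those of Hirsch et al. (1989) and Rubinstein (2015).
- The gates, the averaging, and the merging of many agents into two players come from Daskalakis et al. (2009) and Chen et al. (2009).

## 3. Communication complexity and coding tools

**Definition 1** *An $n\times n$ game is a pair of payoff matrices $A,B\in[0,1]^{n\times n}$, for the row and column player. A pair of mixed strategies is an* $\epsilon$-Nash equilibrium *if neither player can gain more than $\epsilon$ by deviating. A prior on games is* independent *if $A$ and $B$ are independent.*

**Definition 2** *In a* protocol, *the players exchange bits, and then each chooses a mixed strategy. In a* learning algorithm, *each player chooses a mixed strategy in every round, and both observe the actions drawn. In either case, a player's choices may depend on the prior, her own matrix, everything observed so far, and private or shared random bits.*

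A round of a learning algorithm can be simulated with $2\lambda$ bits, where $\lambda=\lceil\log_2 n\rceil$. Throughout, $n$ is sufficiently large, and "poly" denotes a quantity bounded by a fixed polynomial in $\lambda$.

We use two known results. Let $\gamma$ generate the multiplicative group of a finite field $K$, and let $m$ divide $|K|-1$. For $1\le i\le(|K|-1)/m$, the $i$th *block* of a polynomial $\omega$ over $K$ is
$$\omega_i=\big(\omega(\gamma^{(i-1)m}),\ldots,\omega(\gamma^{im-1})\big).$$
The first result is due to Guruswami and Rudra (2008). We use the form in Göös et al. (2025, Lemma 11).

**Theorem 1 (Known)** *Let $a,\ell,p,r,\Delta$ be positive integers with $p\le m$ and $\Delta<|K|-1$. Put $\beta=((|K|-1)\ell/\Delta)^{1/(p+1)}$, and suppose that*
$$a(m-p+1)>(1+p/r)\beta\Delta\qquad\text{and}\qquad(r+p)\beta<|K|.$$
*Given a list of at most $\ell$ candidates for each block, at most $|K|^p$ polynomials of degree at most $\Delta$ have $a$ or more blocks in their lists.*

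The second is a special case of the extractor of Guruswami et al. (2009).

**Theorem 2 (Known)** *For $\Lambda\ge4\lambda$ and $b\le2\lambda$, there is a map $E:\{0,1\}^\Lambda\times\{1,\ldots,J\}\to\{0,1\}^b$ with the following properties. Both $J$ and the time to compute $E$ are polynomial in $\Lambda$. If $c$ is uniform on a set of at least $2^{4\lambda}$ strings and $j$ is independent and uniform, then $E(c,j)$ is within total variation distance $1/4$ of uniform.*

## 4. Two-player games

### 4.1. Upper and lower bounds

**Definition 3** *In* myopic Bayesian learning, *the players compute in each round the posterior on $(A,B)$ given the past actions. They then play a Bayes–Nash equilibrium of the one-shot game with this posterior, selected by a fixed rule.*

We first give an upper bound. Convergence of this process is due to Jordan (1991). The rate follows from a standard entropy argument; see, for example, Gossner (2011).

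**Theorem 3 (Essentially known)** *Consider an independent prior with finite support and entropy $\mathcal H$, in nats. Under myopic Bayesian learning, the expected number of rounds in which the mixed strategies are not an $\epsilon$-Nash equilibrium of the true game is at most $2\mathcal H/\epsilon^2$.*

**Proof:** The likelihood of a history is a function of $A$ times a function of $B$, so every posterior is independent. Fix a history. Let $y(B)$ be the column player's strategy and $\bar y$ its posterior mean. The row player best-responds to $\bar y$. Her gain from deviating against $y(B)$ is therefore at most twice the total variation distance between $y(B)$ and $\bar y$.

By Pinsker's inequality, the expected square of this gain is at most twice the mutual information between $B$ and the column player's next action, given the history. By the chain rule, these mutual informations sum, in expectation, to at most the entropy of $B$. The same holds for the other player, and Markov's inequality completes the proof. ■

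For an arbitrary independent prior, the players can first round their payoffs to multiples of $\epsilon/4$. The bound is then $O(n^2\log(2/\epsilon)/\epsilon^2)$. Our main result matches it.

**Theorem 4** *There is a constant $c$ such that, for every large $n$, some prior on $n\times n$ games has the following properties with $\epsilon=(\log n)^{-c}$.*

1. *The $2n^2$ payoffs are mutually independent. Each is either constant or uniform on two values.*
2. *Every protocol that sends at most $n^2/(\log n)^c$ bits reaches an $\epsilon$-Nash equilibrium with probability at most $n^{-\Omega(\log n)}$.*
3. *For every learning algorithm, the probability that the mixed strategies form an $\epsilon$-Nash equilibrium in any of the first $n^2/(\log n)^c$ rounds is at most $n^{-\Omega(\log n)}$.*

The rest of this section proves Theorem 4.

### 4.2. An equation that is always solvable

Let $k=\lambda^2$. For each $q\in\{2,3\}$, let $Q$ be the least power of $q$ with $Q\ge4k$, and let $K$ be the field with $Q^2$ elements. Put $m=Q-1$ and $\Delta=3km+2k$. Let $\Omega_q$ be the set of polynomials over $K$ of degree less than $\Delta$.

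We use only the first $4k$ blocks of a polynomial. They determine it, because $4km\ge\Delta$. For both values of $q$, we write blocks as bit strings of a common length $\Lambda=\mathrm{poly}$, with $\Lambda\ge4\lambda$.

Let $\sigma(\omega)\in\mathbb F_q^{2k}$ list the traces to $\mathbb F_q$ of the $2k$ lowest coefficients of $\omega$. Define vectors $g_1,\ldots,g_{4k}\in\mathbb F_q^{2k}$ in $k$ groups of four. In terms of the unit vectors, group $j$ is
$$e_{2j-1},\qquad e_{2j},\qquad e_{2j-1}+e_{2j},\qquad e_{2j-1}-e_{2j}.$$

**Definition 4** *Given functions $f=(f_1,\ldots,f_{4k})$ from $\{0,1\}^\Lambda$ to $\{0,1\}$, let*
$$s(\omega)=\sigma(\omega)+\sum_{i=1}^{4k}f_i(\omega_i)\,g_i .$$
*A* witness *is a polynomial $\omega$ in $\Omega_2$ or $\Omega_3$ with $s(\omega)=0$.*

We identify $h\in\{0,1\}^{4k}$ with the tuple of constant functions $f_i\equiv h_i$. The next lemma shows that witnesses lie at the ends of directed paths.

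**Lemma 1** *For every $f$ there is a loopless directed graph with all indegrees and outdegrees at most one. Its nodes are the bit strings of a fixed length poly, and each node $u$ has $4k$ designated blocks $u_i$ of $\Lambda$ bits. Moreover:*

1. *The all-zero node starts a path. Every other node whose indegree and outdegree differ names a witness.*
2. *Whether $(u,v)$ is an edge depends on $f$ only through the values $f_i(u_i)$ for those $i$ with $u_i=v_i$.*
3. *For constant functions $h$, the predecessor and successor of a node can be computed from the node and $h$ in time poly.*

**Proof:** Fix $q$ and a nonzero $T\in\mathbb F_q^{2k}$. Call $i$ *active* if $\langle T,g_i\rangle\ne0$. Each group contains a vector orthogonal to $T$, so at most $3k$ indices are active.

Consider the monic polynomial whose roots are the evaluation points of the active blocks. It has degree at most $3km$ and a nonzero constant term. Multiplying it by a suitable polynomial of degree less than $2k$, we can prescribe the $2k$ lowest coefficients of the product. Hence we can compute $\psi_T\in\Omega_q$, independent of $f$, that vanishes on the active blocks and has $\langle T,\sigma(\psi_T)\rangle=1$. For every $f$ and $\omega$, it follows that
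$$\langle T,s(\omega+\psi_T)\rangle=\langle T,s(\omega)\rangle+1. \tag{1}$$

Define a graph $G_q$ on the pairs $(\omega,T)\in\Omega_q\times\mathbb F_q^{2k}$. Call $\langle T,s(\omega)\rangle$ the *value* of a pair. If $s(\omega)\neq0$, let $e(\omega)$ be the first multiple of a unit vector with $\langle e(\omega),s(\omega)\rangle=1$. There are two kinds of edges.

- If $s(\omega)\ne0$, each pair $(\omega,T)$ of value $0$ points to $(\omega,T+e(\omega))$, which has value $1$.
- Each pair $(\omega,T)$ of value $1$ points to $(\omega-\psi_T,T)$, which has value $0$ by (1).

All indegrees and outdegrees are at most one. Call the pairs $(\omega,0)$ *terminals*; they have no incoming edges. Suppose that $\omega$ is not a witness. Then its terminal has one outgoing edge. Its other pairs of value $0$ or $1$ have one incoming and one outgoing edge, and its remaining pairs are isolated.

We now reduce the many terminals to a single starting point. Since $|\Omega_2|$ and $|\Omega_3|$ are coprime, there are positive integers $a_2,a_3$ of poly bits with
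$$a_2|\Omega_2|-a_3|\Omega_3|=1.$$
Take $a_2$ copies of $G_2$, take $a_3$ copies of $G_3$ with all edges reversed, and add a start node. The start node and the terminals of the reversed copies are together exactly as numerous as the terminals of the copies of $G_2$. Add edges from the former to the latter, matching them in lexicographic order.

Encode the start node by zeros. Encode each other node by a nonzero string containing $q$, the copy number, $T$, and the blocks of $\omega$. Unused strings are isolated. Properties 1 and 3 follow.

For property 2, an edge of the first kind preserves all blocks. The presence of an edge of the second kind depends only on $\langle T,s(\omega)\rangle$. This involves $f_i$ only for active $i$, and the edge preserves the active blocks. The added edges do not depend on $f$. ■

### 4.3. Witnesses are hard to find

Fix $b$ with $\lambda/2\le b\le2\lambda$, let $N=2^b$, and take $E$ from Theorem 2. For each $i\le4k$ and $j\le J$, the row player owns a table $\mathsf R_{ij}$ and the column player owns a table $\mathsf C_{ij}$. Each table has $N$ binary entries, with addresses in $\{0,1\}^b$.

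Each entry is a fixed nonconstant function of two fair bits of its own, known only to the table's owner. For Theorem 4, the entry is simply the first of these bits; the extra generality is for Section 5.1. Define
$$f_i(c)=\bigoplus_{j=1}^J\Big(\mathsf R_{ij}[E(c,j)]\oplus\mathsf C_{ij}[E(c,j)]\Big). \tag{2}$$
For a given $\omega$, the vector $s(\omega)$ depends on at most $w=8kJ=\mathrm{poly}$ bits of each player.

**Lemma 2** *A protocol that sends at most $N/(16w)$ bits announces a witness with probability at most $2^{-\Omega(\lambda^2)}$.*

**Proof:** By averaging, we may assume that the protocol is deterministic.

*Few polynomials are exposed.* Given a set $W$ of addresses, call a string $c$ *covered* if $E(c,j)\in W$ for all $j$. Call $\omega$ *exposed* by $W$ if at least $3.5k$ of its $4k$ blocks are covered.

Suppose that $|W|\le N/2$. By Theorem 2, fewer than $2^{4\lambda}$ strings are covered. Apply Theorem 1 with $\ell=2^{4\lambda}$, $a=\lceil3.5k\rceil$, $p=100\lambda$ and $r=100p$. For large $\lambda$ we have $\beta\le1.04$, $\Delta\le3.1km$, $a(m-p+1)\ge3.4km$ and $|K|\ge16\lambda^4$, so its hypotheses hold. Thus $W$ exposes at most $2^{O(\lambda\log\lambda)}$ polynomials.

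*Refining the protocol.* We maintain a rectangle $X\times Y$ of inputs, on which the conditional distribution is uniform. Some bit positions are *fixed*, and these are constant on the rectangle. We keep $X$ and $Y$ *dense*: on any set $I$ of unfixed positions, each value has probability at most $2^{-(1-1/w)|I|}$. Initially no position is fixed.

Suppose that the row player speaks; the other case is symmetric. Her bit splits $X$ into two sets, and we partition each of them further. While the remainder $X'$ is nonempty, choose a maximal set $I$ of unfixed positions on which some value has probability at least $2^{-(1-1/w)|I|}$ in $X'$. The empty set qualifies, so such a set exists. Split off the inputs that take this value, and declare $I$ fixed in this part. By maximality, the part is dense. We let the speaker also reveal which part contains her input.

*Few positions become fixed.* Let $\Phi$ be the total number of unfixed positions minus $\log_2(|X||Y|)$. It starts at zero and is never negative. In a step as above, put $\zeta=|X|/|X'|$, where $X'$ is the remainder from which the actual part was split off. The step increases $\Phi$ by at most $\log_2\zeta-|I|/w$. Hence the final number $\varphi$ of fixed positions is at most $w\sum\log_2\zeta$, where the sum is over the steps.

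For each value of the bit sent, the inputs with $\zeta\ge t$ lie in one remainder of size at most $|X|/t$. So, conditional on the past, $\Pr[\zeta\ge t]\le2/t$, and therefore $\mathbb E\sqrt\zeta\le3$. This gives $\mathbb E\,2^{\varphi/(2w)}\le3^{N/(16w)}$. By Markov's inequality,
$$\Pr[\varphi>N/2]\le2^{-N/(8w)}. \tag{3}$$

*Newly exposed polynomials are rarely witnesses.* Suppose that, in the current rectangle, $\omega$ is not exposed by the addresses of one player's fixed positions. We claim that $\omega$ is a witness with conditional probability at most $p_0=2(3/4)^{k/8}$.

Fix the other player's input. More than $k/2$ blocks of $\omega$ are uncovered, and they meet more than $k/8$ groups. First suppose that the unfixed positions were uniform. The values $f_i(\omega_i)$ would be independent, since different $i$ use different tables. For an uncovered block, each value of $f_i(\omega_i)$ would have probability at most $3/4$. So each group with an uncovered block would make its two coordinates of $s(\omega)$ zero with probability at most $3/4$, independently of the other groups. The event $s(\omega)=0$ involves at most $w$ unfixed positions, so under a dense distribution its probability at most doubles. This proves the claim.

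Now let $W$ be the growing set of addresses of all fixed positions. When a step first exposes $\omega$, the claim applies to the player who did not speak. While $|W|\le N/2$, at most $2^{O(\lambda\log\lambda)}$ polynomials become exposed along any run. The expected number of witnesses among them is thus at most $2^{O(\lambda\log\lambda)}p_0$. If the announced polynomial is not exposed at the end, the claim applies to it directly. With (3), the success probability is at most
$$2^{-N/(8w)}+2^{O(\lambda\log\lambda)}p_0+p_0=2^{-\Omega(\lambda^2)}.\qquad■$$

### 4.4. A fixed point problem that reads each table once

The usual reductions to Nash equilibrium evaluate a circuit at many nearby points. Here that would copy each table into many payoffs. The next lemma lets all the evaluations share one value of each $f_i$. To *round* a coordinate is to replace it by the nearer of $0$ and $1$. Norms are Euclidean.

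**Lemma 3** *There are $D=\mathrm{poly}$ and $4k$ disjoint blocks of $\Lambda$ coordinates such that, for every $f$, some map $F^f:[-1,2]^{D+1}\to\mathbb R^{D+1}$ has the following properties.*

1. *Its norm and Lipschitz constant are at most poly. Also, $F^f_j(z)\ge0$ if $z_j=-1$, and $F^f_j(z)\le0$ if $z_j=2$.*
2. *If $\|F^f(z)\|<1/2000$, then $z$ is within $0.43$, in every coordinate, of a Boolean vector that names a witness.*
3. *Call a block* clear *at $z$ if none of its coordinates is within $0.01$ of $1/2$. Suppose that $h\in\{0,1\}^{4k}$ has $h_i=f_i(\text{rounded block }i)$ for every clear block $i$. Then $F^h=F^f$ at all points within $0.01$ of $z$.*
4. *For constant functions $h$, the vector $F^h(z)$ can be computed to any accuracy $1/\mathrm{poly}$ in time poly.*

**Proof:** *The curve.* Route each edge $(u,v)$ of the graph in Lemma 1 through a hypercube $\{0,1\}^D$, flipping differing bits from left to right:
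$$(u,u,0)\to\cdots\to(u,v,0)\to(u,v,1)\to\cdots\to(v,v,1)\to(v,v,0).$$
An interior vertex of a route determines $u$ if its last bit is $0$, and determines $v$ otherwise. So the routes join into vertex-disjoint paths and cycles.

The designated blocks are those of the first register. A block on which $u$ and $v$ agree is constant along their route. Lemma 1 therefore gives:

$(*)$ Whether a directed hypercube edge is used depends on $f$ only through the values of the $f_i$ on the blocks that this edge leaves unchanged.

Place the hypercube in the hyperplane $z_0=0$. Give the origin an incoming edge, namely the ray descending along the $z_0$-axis. Let $\Gamma$ be the oriented curve, possibly disconnected, that consists of these pieces:

- the part of each used edge where the changing coordinate lies in $[0.4,0.6]$;
- the part of the ray where $z_0\ge0.4$;
- at each vertex with an incoming and an outgoing edge, the quarter circle of radius $0.4$ that joins the two straight pieces tangentially.

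Two pieces without a common endpoint are at least $0.2$ apart. Hence a point within $0.05$ of $\Gamma$ has a unique nearest point $p$ on $\Gamma$. Both $p$ and the unit tangent $\tau$ at $p$ are locally Lipschitz functions of the point, with an absolute constant. Always $\langle\tau,e_0\rangle\le0$. Each endpoint of $\Gamma$ is at distance $0.4$ from a vertex that names a witness.

*The field.* Put $\rho=0.01$. For $z$ within $3\rho$ of $\Gamma$, let $\nu=(z-p)/\rho$, $r=\|\nu\|$ and $\chi=\min(1,3-r)$, and define
$$G(z)=\chi\big((1-r)\tau-\nu\big)+(1-\chi)e_0 .$$
Elsewhere let $G(z)=e_0$. With $t=\max(0,z_0-1)$ and $z'=z-z_0e_0$, define
$$F^f(z)=(1-t)G(z)-t(e_0+z').$$
Property 1 follows from these formulas. For property 4, the only pieces near $z$ are the ray and the pieces attached to the vertex obtained by rounding $z'$. These can be found by Lemma 1.

*Property 2.* Suppose that $z$ is not within $3\rho$ of an endpoint of $\Gamma$. We first show that $\|G(z)\|\ge1/6$. This is clear away from $\Gamma$. Near $\Gamma$ we have $\nu\perp\tau$. If $r\le2$, then $\|G\|^2=(1-r)^2+r^2\ge1/2$. If $2\le r\le3$, then $\|G\|\ge-\langle G,\tau\rangle\ge\chi$ and also $\|G\|\ge1-5\chi$. One of these two bounds is at least $1/6$.

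For $z_0\le1$ we have $F^f=G$. For $z_0>1$, only the ray can be near $z$. If $\|z'\|\le\rho/2$, then $F^f_0\le-1/2$. Otherwise, note that the part of $G$ orthogonal to $e_0$ is a nonpositive multiple of $z'$. Hence
$$\|F^f\|\ge\max\big(t\rho/2,\ (1-t)/6-t\big)\ge1/2000.$$
So a point with $\|F^f(z)\|<1/2000$ is within $0.03$ of an endpoint of $\Gamma$, as required.

*Property 3.* Within $0.01$ of $z$, the field is determined by the part of $\Gamma$ within $0.04$ of $z$. Suppose first that none of $z_1,\ldots,z_D$ is within $0.01$ of $1/2$. Then all blocks are clear, and this part of $\Gamma$ is determined by the edges at the rounding of $z'$. By $(*)$, it is the same for $f$ and $h$.

Suppose instead that $z_j$ is within $0.01$ of $1/2$ for some $j\ge1$. Then this part of $\Gamma$ can lie only on the straight piece of an edge in direction $j$. It is empty unless all other coordinates are within $0.04$ of $0$ or $1$. In that case the edge is determined by $z$, and every block that it leaves unchanged is clear. So $(*)$ applies again. ■

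**Definition 5** *A* network *has variables in $[0,1]$, each governed by one gate.*

- *A* threshold gate *for $x$ has an affine function $L$ of other variables. It requires $x=1$ if $L\ge1$, and $x=0$ if $L\le-1$.*
- *A* lookup gate *for $x$ has a table and $b$ address variables. If these are all Boolean, it requires $x$ to equal the addressed entry.*

**Lemma 4** *There is a network with poly gates, coefficients bounded by poly, and exactly one lookup gate per table, that does not otherwise depend on the tables. It has variables $x_0,\ldots,x_D$ such that, in every solution, the point $z_j=3x_j-1$ satisfies $\|F^f(z)\|<1/2000$. Here $f$ is given by (2).*

**Proof:** Threshold gates can evaluate Boolean circuits on Boolean inputs. They can also compare a variable with a constant, giving the correct bit whenever the two differ by at least a prescribed margin $1/\mathrm{poly}$.

First compare each block coordinate of $z$ with $1/2$, with margin $0.01$. Feed the results for block $i$ into a circuit for (2), with output $y_i$. This uses each table once, and there will be no other lookups. If block $i$ is clear, then $y_i$ is the value of $f_i$ on the rounded block. Otherwise, $y_i$ is some number in $[0,1]$.

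Next take $S$ *samples*, with a grid width $\delta$. Sample $t\in\{1,\ldots,S\}$ compares every $z_j$ and every $y_i$ with all numbers in $\delta(\mathbb Z+t/S)\cap[-2,3]$, with margin $\delta/(3S)$. Call a sample *spoiled* if one of its comparisons falls within the margin. The thresholds of all the samples together are spaced $\delta/S$ apart, so at most $D+1+4k$ samples are spoiled.

In an unspoiled sample, a Boolean circuit obtains a point $z^t\in[-1,2]^{D+1}$ within $\delta$ of $z$ in each coordinate. It also obtains a Boolean vector $h^t$ with $h^t_i=y_i$ whenever $y_i$ is Boolean. It then computes $F^{h^t}(z^t)$ in binary, to accuracy $\delta$. For small $\delta$, Lemma 3 gives $F^{h^t}(z^t)=F^f(z^t)$, which is within $\mathrm{poly}\cdot\delta$ of $F^f(z)$. In a spoiled sample, the output variables still represent numbers bounded by poly, independently of $\delta$ and $S$.

Let $\bar F_j$ be the average of the $j$th outputs of the samples. It is an affine function of the variables. Put $\eta=10^{-4}/(D+1)$. For suitable $\delta=1/\mathrm{poly}$ and $S=\mathrm{poly}$, we have $|\bar F_j-F^f_j(z)|\le\eta$. Govern $x_j$ by the threshold gate with $L=\bar F_j/\eta$.

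If $F^f_j(z)\ge2\eta$, this gate forces $z_j=2$, contradicting property 1 of Lemma 3. Likewise, $F^f_j(z)\le-2\eta$ is impossible. Hence $\|F^f(z)\|<1/2000$. ■

### 4.5. The game

**Proof of Theorem 4:** *Agents.* Let $b$ be even. Assign each variable of the network to the row side or the column side, so that:

- the variables $x_j$ are on the row side;
- each threshold gate reads only variables on the opposite side;
- each lookup variable and the second half of its address are on the side of the table's owner, and the first half of the address is on the opposite side.

This can be arranged by inserting copy gates, with $L=2x-1$. Indeed, each comparison reads a single variable and can be placed opposite it. All other wires need only transmit Boolean values correctly.

A threshold gate becomes an agent with actions $0$ and $1$, which pay $0$ and $L$. A lookup gate with table $\mathsf T$ becomes two agents:

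- The *pointer*, opposite the owner, chooses $a'\in\{0,1\}^{b/2}$. She earns $1$ for each bit that agrees with the second half of the address.
- The *reader*, on the owner's side, chooses $(a,x)\in\{0,1\}^{b/2}\times\{0,1\}$. She earns $2$ for each bit of $a$ that agrees with the first half of the address, plus $x(2\,\mathsf T[a,a']-1)$.

The value of a variable is the probability that its agent plays the bit $1$. Suppose that every agent uses only actions within $1/20$ of her best response. Then the threshold gates are satisfied. If an address is Boolean, the pointer must play its second half. Any action of the reader other than the correct $(a,x)$ then loses at least $1$. So the values solve the network.

Let $M=\mathrm{poly}$ bound the number of agents for all $b\le2\lambda$. Add one-action agents so that each side has agents $0,\ldots,M$, where agent $0$ is one of the added agents. Each agent's payoff is a sum of terms $u(P,\alpha;P',\alpha')$, where $P$ and $\alpha$ are the agent and her action, and $P'$ and $\alpha'$ are an opposite agent and her action.

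*Two players.* Put $\pi_0=9/10$, and $\pi_P=1/(10M)$ for $P\ge1$. A pure strategy of a player is an agent on her side together with an action of that agent. The payoff for $(P,\alpha)$ against $(P',\alpha')$ is
$$\frac{u(P,\alpha;P',\alpha')}{\pi_{P'}}\ \pm\ \frac{H}{\pi_P}\,[P=P'],$$
with plus for the row player and minus for the column player. Here $H=240U^2$, where $U=\mathrm{poly}$ is a fixed bound on the absolute value of the first term, with $U\ge1$.

Choose the largest even $b$ with $(M+1)2^{b/2+1}\le n$. Then $N\ge n^2/\mathrm{poly}$. All payoffs so far have absolute value at most $V=U+10MH$. Pad each player to $n$ strategies. A padding strategy always pays its owner $-3V$, and the other strategies earn $0$ against it. Finally, rescale $[-4V,4V]$ to $[0,1]$.

The entry $\mathsf T[a,a']$ occurs in exactly one payoff: the owner's payoff for the reader's action $(a,1)$ against the pointer's action $a'$. All other payoffs are constant. This proves part 1.

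*Equilibria reveal witnesses.* Consider an $\epsilon$-Nash equilibrium with $\sqrt\epsilon\le1/(960V)$. Delete the pure strategies that are more than $\sqrt\epsilon$ worse than a best response, and renormalize. Each mixed strategy changes by at most $\sqrt\epsilon$ in total variation. Every remaining strategy is now within $3\sqrt\epsilon$ of a best response. In the units used before rescaling, this is at most $1/40$.

Let $X_P\pi_P$ and $Y_P\pi_P$ be the probabilities that the row and column player now assign to agent $P$. Put $\theta=3U/H=1/(80U)$. The payoff of $(P,\alpha)$ is within $U$ of $HY_P$ for the row player, and within $U$ of $-HX_P$ for the column player. Therefore
$$X_P>0\ \Rightarrow\ Y_P\ge\max Y-\theta,\qquad\quad Y_P>0\ \Rightarrow\ X_P\le\min X+\theta .$$
Both $X$ and $Y$ have $\pi$-average $1$. Applying the two implications in turn to a maximizer of $X$ gives $\max X\le\min X+\theta$. So every $X_P$ is within $\theta$ of $1$, and is positive. By the first implication, the same holds for every $Y_P$.

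Let each agent play her conditional distribution over actions. Apart from a term that is independent of $\alpha$, the payoff of $(P,\alpha)$ is within $\theta U$ of the agent's own payoff for $\alpha$. So each agent uses only actions within $1/40+2\theta U=1/20$ of her best response, and the network is solved. By Lemmas 3 and 4, the point $z$ is within $0.43$, in every coordinate, of a Boolean vector that names a witness.

Let $p_j$ be the probability that the row player's *original* strategy gives to action $1$ of the agent for $x_j$. Then
$$|(30Mp_j-1)-z_j|\le3\big(\theta+10M\sqrt\epsilon\big)<0.05 .$$
Thus she obtains the witness by rounding the numbers $30Mp_j-1$, using only her own strategy. She can announce it with poly further bits.

Since $N/(16w)\ge n^2/\mathrm{poly}$, Lemma 2 gives part 2 for large $c$. For part 3, fix a round and simulate the preceding rounds at $2\lambda$ bits each. Apply part 2, increasing $c$ to absorb this factor, and take a union bound over the rounds. ■

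## 5. Other independent priors

### 5.1. Identically distributed noise

In Theorem 4, some payoffs are random and others are not. We now let the game be common knowledge except for the same small noise on every payoff. Learning still takes polynomially many rounds.

**Theorem 5** *For every large $n$, there are a fixed $n\times n$ game and a number $\xi=1/\mathrm{polylog}(n)$ with the following property. Shift every payoff independently by $+\xi$ or $-\xi$, with equal probabilities. Then parts 2 and 3 of Theorem 4 hold with $n/(\log n)^c$ in place of $n^2/(\log n)^c$, for some constant $c$.*

**Proof:** We modify the game of Section 4.5. Drop the pointers, and put each whole address opposite its reader. The reader chooses $(a,x)\in\{0,1\}^b\times\{0,1\}$. She earns $2$ for each bit of $a$ that agrees with the address, minus $x/10$. Take the largest $b$ with $(M+1)2^{b+1}\le n$, and increase $U$ by $1$. This game contains no tables. Before rescaling, shift every payoff by $\pm1/10$.

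The noise now defines the tables. Entry $a$ of a reader's table is $1$ if, against the opposite agent $0$, her strategy $(a,1)$ is shifted up and her strategy $(a,0)$ is shifted down. This is a nonconstant function of two fair bits, as Lemma 2 requires. All other shifts count as private random bits.

Regard a shift against agent $P'$, multiplied by $\pi_{P'}$, as part of $u$. As before, in an $\epsilon$-Nash equilibrium the modified strategies leave every agent within $1/20$ of her best response. The noise changes an agent's payoff by at most $0.1$, of which at most $0.01$ comes from agents other than $0$.

So the threshold gates are satisfied, and a reader with a Boolean address plays the correct $a$. If the entry is $1$, the advantage of $(a,1)$ over $(a,0)$ is at least $0.18-0.1-0.02=0.06$. Otherwise it is at most $-0.1+0.02=-0.08$. Both margins exceed $1/20$, so the network is solved. The rest of the proof is unchanged, with $N\ge n/\mathrm{poly}$. ■

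### 5.2. Many players

Definitions 1 and 2 extend directly to more players.

**Theorem 6** *There is a constant $c$ such that, for every large $d$, some prior on $d$-player games with two actions per player has the following properties. The players' payoff functions are mutually independent. Every learning algorithm reaches a $d^{-c}$-Nash equilibrium within $2^{d^{1/c}}$ rounds with probability $o(1)$.*

**Proof:** Lemmas 1–4 depend on $n$ only through $\lambda$. Take $b=\lambda=d^{\Omega(1)}$ small enough that the network has at most $d$ variables. Make each variable a player, and give any surplus players constant payoffs. Action $0$ pays $0$. Action $1$ pays $L$ at a threshold gate. At a lookup gate it pays $2\,\mathsf T[a]-1$, where $a$ is the address played. Rescale to $[0,1]$. Each table belongs to one player, so the payoff functions are independent.

In an $\epsilon$-Nash equilibrium, delete the actions that are more than $\sqrt\epsilon$ worse than a best response. Each probability changes by at most $\sqrt\epsilon$, and every remaining action is within $(2d+1)\sqrt\epsilon$ of a best response. For $\epsilon=d^{-c}$ with $c$ large, the new probabilities solve the network. Rounding the point given by the original probabilities therefore names a witness.

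Two parties can simulate the learning algorithm with $d$ bits per round. One runs the owners of the tables $\mathsf C_{ij}$, and the other runs everyone else. Lemma 2 and a union bound over the first $2^{\lambda/2}$ rounds complete the proof. ■

## 6. Conclusions and future research

Independence reduces the communication needed for pure Nash equilibrium from quadratic to nearly linear. We showed that there is no such reduction for approximate mixed equilibrium. At inverse polylogarithmic error, the worst-case learning time over independent priors is $n^2$ up to polylogarithmic factors, even when all payoffs are mutually independent. Myopic Bayesian learning attains this rate.

Several questions remain open. Our error is not constant, unlike that of Göös and Rubinstein. In our priors the random part of each payoff is itself only $1/\mathrm{polylog}(n)$, so constant error calls for a different construction. For identically distributed noise, there is a gap between our nearly linear lower bound and the nearly quadratic upper bound. For $d$ players, we do not know whether independent payoffs can force $2^{\Omega(d)}$ rounds. Finally, the mean payoffs in our priors are carefully designed, and it would be useful to know which conditions on the means guarantee fast learning.
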